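# Sharp Dimension Bounds for Well-Posed Solvability in Smooth Families of Uniquely Solvable Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, unique solvability of all nonzero linear problems over a compact convex set implies their well-posed solvability. This paper measures how much of this implication survives in infinite dimensions. In $\ell_q$, $1<q<\infty$, we construct a bounded symmetric convex body over which every nonzero linear objective has a unique optimizer, although in every regular $d$-parameter family of objectives of class $C^\beta$ the well-posed problems have Hausdorff dimension at most
$$\min\{d,\ \max\{2/(q-1),\ 2d/\beta\}\}.$$
One body serves for all $d$ and all $\beta\ge1$. The bound cannot be lowered for any nonempty bounded closed convex set in $\ell_q$. In separable Hilbert space, the construction makes almost every problem ill-posed in every regular family with $d\ge3$ and $\beta>2$. The example and the lower bound extend to separable reflexive spaces satisfying upper and lower $\ell_q$-estimates, respectively.

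**Key words.** well-posed solvability, support functional, Fréchet differentiability, Hausdorff dimension

**AMS subject classifications.** 49K40, 90C25, 46G05, 28A78

## 1. Introduction

Let $X$ be a real separable reflexive Banach space. Given a nonempty closed convex set $A\subset X$ and a continuous convex function $f$ on $X$, the problem
$$\mathcal P_A(f)\qquad\qquad \text{minimize } f(x)\ \text{ subject to } x\in A$$
is called *well-posed solvable* if all its minimizing sequences converge in norm.

Zheng [14, Theorem 4.4] showed that linear objectives suffice to test this property. If it holds for every nonzero linear $f$ bounded below on $A$, then it holds whenever $\inf_Af>\inf_Xf$. In finite dimensions it is even enough that these linear problems have unique solutions [14, Proposition 4.8]. In Hilbert space this is false: [14, Example 4.9] gives a set whose linear problems are uniquely solvable and exhibits one that is ill-posed.

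One bad objective leaves room for a weaker conclusion. For bounded $A$, the set
$$W(A):=\{y\in X^*:\ \mathcal P_A(-y)\text{ is well-posed solvable}\}$$
is a dense $G_\delta$ by Asplund's theorem [1]. One might therefore hope that uniqueness gives well-posedness for most members of a smooth parametric family.

**Definition 1.1.** Let $d\in\mathbb N$ and $1\le\beta\le\infty$. A *$C^\beta$ family* is a map $\gamma:[0,1]^d\to X^*$ of class $C^\beta$, understood in the Hölder sense for noninteger $\beta$. It is *regular* if $\gamma(t),\partial_1\gamma(t),\dots,\partial_d\gamma(t)$ are linearly independent for every $t$. Put
$$W(A,\gamma):=\{t\in(0,1)^d:\ \gamma(t)\in W(A)\}.$$

Regularity excludes families that stand still or merely rescale an objective. Let $\Gamma_d^\beta$ be the closure in $C^\beta([0,1]^d,X^*)$ of the restrictions of maps in $C_c^\infty(\mathbb R^d,X^*)$. It is the whole space when $\beta$ is an integer or infinite.

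We address two questions.

(Q1) How small can $W(A,\gamma)$ be for *all* regular families at once, when every nonzero linear problem over $A$ has a unique solution?

(Q2) How large must $W(A,\gamma)$ be for *some* regular family, whatever the bounded set $A$?

Throughout, $1<q<\infty$ and $1/p+1/q=1$.

**Definition 1.2.** The space $X$ has *property* $(U_q)$ if there are unit vectors $v_m\in X$ and $C>0$ with $\sum_m|\langle y,v_m\rangle|^p\le C\|y\|^p$ for all $y\in X^*$. It has *property* $(L_q)$ if, for some equivalent norm and some $c>0$,
$$\liminf_n\|x+x_n\|^q\ge\|x\|^q+c\liminf_n\|x_n\|^q \tag{1.1}$$
for every $x\in X$ and every weakly null sequence $\{x_n\}$.

The space $\ell_q$ has both properties. So does $L_s[0,1]$, $1<s<\infty$, with $q=\max\{s,2\}$: it contains $\ell_q$, and (1.1) follows from the uniform convexity inequalities in [13]. Every infinite-dimensional superreflexive space has $(U_q)$ for some $q$ [7].

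Set
$$D(q,d,\beta):=\min\Big\{d,\ \max\Big\{\frac2{q-1},\ \frac{2d}\beta\Big\}\Big\}.$$
Writing $\dim_H$ for Hausdorff dimension, we prove the following in Theorems 4.1 and 4.4.

**(A)** If $X$ has $(U_q)$, it has an equivalent strictly convex norm whose unit ball $A$ satisfies $\dim_HW(A,\gamma)\le D(q,d,\beta)$ for all $d$, all $\beta$ and every regular $C^\beta$ family $\gamma$.

**(B)** If $X$ has $(L_q)$ and $A\subset X$ is nonempty, bounded, closed and convex, then $\dim_HW(A,\gamma)\ge D(q,d,\beta)$ for a residual set of $\gamma\in\Gamma_d^\beta$.

The closest earlier examples concern points of Fréchet differentiability. Matoušek and Matoušková [9] renormed separable Hilbert space so that these points form an Aronszajn null set, and Matoušková [10] extended this to separable infinite-dimensional superreflexive spaces. Those results rest on volume estimates in affine subspaces. Statement (A) implies them (Corollary 4.6), with a norm that is also Gâteaux differentiable away from the origin, and it controls curved families.

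In the positive direction, Lindenstrauss and Preiss [8] proved that a continuous convex function on a space with separable dual is Fréchet differentiable almost everywhere along a typical $C^1$ surface. For $X=\ell_q$ and $d>2/(q-1)$, our results show that the $d$-parameter analogue for support functionals holds when $\beta<2$ and fails when $\beta>2$.

The device of attaching weakly null directions to a dense set of positions comes from [12, 9]. A curved family can activate such directions locally. The main work here, in section 3, is a hierarchy of localized norms that limits how often it can do so.

## 2. Preliminaries

For a nonempty bounded closed convex set $A\subset X$, $y\in X^*$ and $\delta\ge0$, write
$$\sigma_A(y):=\sup_{x\in A}\langle y,x\rangle,\qquad \mathcal S(A,y,\delta):=\{x\in A:\langle y,x\rangle\ge\sigma_A(y)-\delta\},$$
and $\mathcal S(A,y):=\mathcal S(A,y,0)$. We use the following standard facts (see [2, 6]).

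- By Šmulyan's criteria, $\sigma_A$ is Gâteaux differentiable at $y$ exactly when $\mathcal S(A,y)$ is a singleton, and Fréchet differentiable at $y$ exactly when $y\in W(A)$.
- A continuous convex function $g$ is Fréchet differentiable at $y$ exactly when $g(y+h)+g(y-h)-2g(y)=o(\|h\|)$. Hence Fréchet differentiability of a sum of continuous convex functions passes to each summand.
- The directions in which such a $g$ has a two-sided derivative at $y$ form a closed subspace.
- A separable Banach space has an equivalent norm that is Gâteaux differentiable off $0$.

We also use Frostman's lemma [11]. If $B\subset\mathbb R^d$ is Borel and $\dim_HB>\alpha$, then $B$ carries a probability measure giving mass $O(r^\alpha)$ to cubes of side $r$. Conversely, a set of positive mass for such a measure has dimension at least $\alpha$.

**Lemma 2.1.** *Let $F$ be a continuous function on a Banach space that is the supremum of a family $\mathcal F$ of continuous affine functions. Then $F$ has two-sided derivative $s$ at $z$ in direction $e$ if and only if the slopes of $l_n$ in direction $e$ tend to $s$ whenever $l_n\in\mathcal F$ and $l_n(z)\to F(z)$.*

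*Proof.* Necessity follows from $l_n(z\pm\lambda e)\le F(z\pm\lambda e)$ on letting $n\to\infty$ and then $\lambda\downarrow0$.

For sufficiency, choose $l_\lambda^\pm\in\mathcal F$ with $l_\lambda^\pm(z\pm\lambda e)\ge F(z\pm\lambda e)-\lambda^2$. Then
$$l_\lambda^\pm(z)\ge2F(z\pm\lambda e)-2\lambda^2-F(z\pm2\lambda e)\to F(z),$$
so the slopes of $l^\pm_\lambda$ tend to $s$. Thus $F(z\pm\lambda e)\le F(z)\pm\lambda s+o(\lambda)$, and convexity gives the claim. ∎

**Lemma 2.2.** *Let $x_0\in X\setminus\{0\}$ and $\Omega:=\{y\in X^*:\langle y,x_0\rangle>0\}$. Let $P:\Omega\to[0,\infty)$ be continuous, convex, positively homogeneous and Gâteaux differentiable. There is a continuous sublinear function $s\ge0$ on $X^*$, Gâteaux differentiable off $0$, such that $P$ is Fréchet differentiable at each point of $\Omega$ where $s$ is.*

*Proof.* Use a norm on $X^*$ that is Gâteaux differentiable off $0$. Define $Q(y):=P(y)+\|y\|^2/\langle y,x_0\rangle$ on $\Omega$, $Q(0):=0$, and $Q:=+\infty$ elsewhere. This function is sublinear and lower semicontinuous. For $k\in\mathbb N$ put
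$$Q_k(y):=\min_z\big(Q(z)+k\|y-z\|\big).$$
The minimum is attained by reflexivity. The function $Q_k$ is sublinear, and $0\le Q_k\le k\|\cdot\|$. At a minimizer $z$,
$$\partial Q_k(y)\subset\partial Q(z)\cap k\,\partial\|\cdot\|(y-z).$$
If $y\ne0$, then $z\in\Omega$ or $y-z\ne0$, so $\partial Q_k(y)$ is a singleton.

Near each point of $\Omega$ the function $Q$ is Lipschitz, and so it agrees there with $Q_k$ for large $k$. Take $s:=\sum_k2^{-k}Q_k$. ∎

The next lemma is a volume-doubling argument of the kind used in online row sampling [4]. For $w\in\ell_p$ and $I\subset\mathbb N$, let $w1_I$ be the restriction of $w$ to $I$.

**Lemma 2.3.** *Let $E\subset\ell_p$ be a subspace of dimension $k$, and let $b,\delta>0$. Suppose that $w_i\in E$, $n_i\in\mathbb N$ and $I_i\subset[n_i,\infty)$, $1\le i\le M$, satisfy*
$$\|w_i\|\le2,\qquad\|w_i1_{[n_i,\infty)}\|\le b,\qquad\|w_i1_{I_i}\|\ge\delta.$$
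*If no integer lies in more than $\kappa$ of the sets $I_i$, then*
$$M\le C(k,p)\,\kappa\,(b/\delta)^p\log(2+1/b).$$

*Proof.* The symmetric convex bodies
$$B_n:=\{w\in E:\|w\|\le2,\ \|w1_{[n,\infty)}\|\le b\}$$
increase with $n$ and lie between the balls of radii $\min\{b,2\}$ and $2$. Group the indices $i$ by the integer part of $\log_2\operatorname{vol}B_{n_i}$. There are at most $C(k)\log(2+1/b)$ groups.

Fix a group and let $n$ be its least $n_i$. Choose $u_1,\dots,u_k\in B_n$ whose determinant has maximal absolute value $V$. By Cramer's rule, $B_n\subset\sum_l[-1,1]u_l$. Hence $\operatorname{vol}B_{n_i}\le2^{k+1}V$ throughout the group.

Write $w_i=\sum_l\lambda_lu_l$. The body $B_{n_i}$ contains the symmetric convex hull of $w_i$ and the vectors $u_{l'}$, $l'\ne l$. This hull has volume $2^k|\lambda_l|V/k!$, so $|\lambda_l|\le2\,k!$. Consequently
$$\delta^p\le C(k,p)\sum_l\|u_l1_{I_i}\|^p.$$
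Sum over the group and use $\sum_i\|u_l1_{I_i}\|^p\le\kappa b^p$. ∎

**Lemma 2.4.** *Let $A\subset X$ be nonempty, bounded, closed and convex. For $\varepsilon>0$, let $N_\varepsilon$ consist of those $y$ for which every $\mathcal S(A,y,\delta)$, $\delta>0$, contains an infinite set with mutual distances at least $\varepsilon$.*

(i) *The set $N_\varepsilon$ is closed.*

(ii) *If $y\in N_\varepsilon$, there are $a\in\mathcal S(A,y)$ and $a_n\in A$ with $a_n\to a$ weakly and $\|a_n-a\|\ge\varepsilon/4$.*

(iii) *If $\mathcal S(A,y)$ is a singleton and $y$ belongs to no $N_\varepsilon$, then $y\in W(A)$.*

*Proof.* With $R:=\sup_{x\in A}\|x\|$, we have $\mathcal S(A,y',\delta)\subset\mathcal S(A,y,\delta+2R\|y-y'\|)$. This gives (i).

For (ii), choose $a_n\in\mathcal S(A,y,1/n)$ inductively with mutual distances at least $\varepsilon/2$, and pass to a weakly convergent subsequence. At most one term is closer than $\varepsilon/4$ to the limit.

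In (iii), a maximizing sequence has no separated subsequence, so it is relatively compact. Its only cluster point is the unique maximizer. ∎

## 3. A convex function with few Fréchet points on smooth graphs

Fix $d$ and a dense sequence $\{t_m\}$ in $\mathbb R^d$. Let $J:=\{0,1,2,\dots\}\cup\{\infty\}$ and $L:=3+\sqrt d$. Put
$$r_j:=2^{-j^2},\quad c_j:=\frac1{(j+1)(j+2)}\quad(j<\infty),\qquad r_\infty:=0,\quad c_\infty:=1.$$
Thus $\sum_{j\in J}c_j=2$. Let $\mathcal H$ be the Hilbert space of families $\tau=(\tau_j)_{j\in J}$ in $\mathbb R^d$ with $\|\tau\|^2:=\sum_jc_j|\tau_j|^2<\infty$. We identify $t\in\mathbb R^d$ with the constant family. The unit vectors of $\ell_q$ are denoted by $e_n$.

**Definition 3.1.** A *chain* is a pair $(a,\zeta)$, where $\zeta\in\mathcal H$ and $a=(a^j)_{j\in J}$ consists of finitely supported vectors in the unit ball of $\ell_q$, subject to the following conditions.

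(C1) Only finitely many $a^j$ are nonzero. If $i<j$ and $a^i,a^j\ne0$, then $\max\operatorname{supp}a^i<\min\operatorname{supp}a^j$.

(C2) If $j<\infty$ and $m\in\operatorname{supp}a^j$, then $|t_m-\zeta_j|\le Lr_j$.

(C3) Either $a^\infty=0$, or $a^\infty=e_n$ and $\zeta_\infty=t_n$ for some $n$. In the latter case the chain *has a spike at $n$*.

The *value* of a chain at $(\tau,w)\in\mathcal H\times\ell_p$ is
$$\|\tau\|^2+\sum_{j\in J}c_j\big(\langle w,a^j\rangle-|\tau_j-\zeta_j|^2\big). \tag{3.1}$$
This is a continuous affine function of $(\tau,w)$. Let $F$ be the supremum of (3.1) over all chains, and $F_0$ the supremum over chains without a spike. Then
$$\|\tau\|^2\le F_0(\tau,w)\le F(\tau,w)\le\|\tau\|^2+2\|w\|.$$
Hence both functions are convex and Lipschitz on bounded sets.

Where $F=F_0$, the unused spike will prevent Fréchet differentiability. We first show that $F>F_0$ only on a small part of any smooth graph of small height.

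**Proposition 3.2.** *Let $1\le\beta<\infty$, $D_0:=\max\{2(p-1),2d/\beta\}$, $\alpha>D_0$ and $\varepsilon>0$. There is $\theta_0\in(0,1]$ with the following property. Suppose that*

(i) *$w:[0,1]^d\to\ell_p$ satisfies $\sup\|w\|\le\theta_0$;*

(ii) *on each dyadic cube of side $r$, the map $w$ is uniformly within $r^\beta$ of an $\ell_p$-valued polynomial of degree at most $\beta$;*

(iii) *$\xi\in\mathcal H$ satisfies $|\xi_j|\le r_j$ for all $j\in J$.*

*Then*
$$Z:=\{t\in[0,1]^d:\ F(t+\xi,w(t))>F_0(t+\xi,w(t))\}$$
*can be covered by countably many cubes whose sides $s_i$ satisfy $\sum_is_i^\alpha<\varepsilon$.*

*Proof.* Constants $C$ depend only on $d,p,\beta$. A *$j$-cube* is a closed dyadic subcube of $[0,1]^d$ of side $r_j$.

*Step 1: a stopping level.* For each $t\in Z$, put $\tau=t+\xi$ and fix a chain whose value at $(\tau,w(t))$ exceeds $F_0(\tau,w(t))$. Replacing $(a^j,\zeta_j)$ by $(0,\tau_j)$ where necessary, we make every term of the sum in (3.1) nonnegative. The term $j=\infty$ is then positive, since otherwise the spike could be removed without loss.

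The numbers $\delta_j:=\langle w(t),a^j\rangle$ therefore satisfy
$$0\le\delta_j\le\theta_0,\qquad\delta_\infty>0,\qquad|t-\zeta_j|\le r_j+\sqrt{\delta_j}. \tag{3.2}$$
For finite $j$ put $\Delta_j=\Delta_j(t):=\max_{j\le i\le\infty}\delta_i$. This sequence is nonincreasing and bounded below by $\delta_\infty>0$. Hence there is a least $j=j(t)$ such that
$$\Delta_j>r_{j+1}^2. \tag{3.3}$$

*Step 2: two estimates before stopping.* Let $j<j(t)$, so that $\Delta_j\le r_{j+1}^2$. Let $R$ be a $j$-cube containing $t$. Let $n=n_j(t)$ be the least index in the supports of the vectors $a^i$, $i>j$. Define
$$I_R:=\{m:\operatorname{dist}(t_m,R)\le r_j\},\qquad I_j(t):=\{m\ge n:|t_m-t|\le(L+2)r_{j+1}\}.$$
By (C2), (C3) and (3.2), every $a^i$ with $i>j$ is supported in $I_j(t)$. Thus
$$\|w(t)1_{I_j(t)}\|\ge\Delta_{j+1}. \tag{3.4}$$
We claim also that
$$\|w(t)1_{I_R\cap[n,\infty)}\|\le3c_j^{-1}\Delta_j^{1/q}\Delta_{j+1}^{1/p}. \tag{3.5}$$

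Let $u$ be a unit vector of $\ell_q$ with finite support in $I_R\cap[n,\infty)$, and put $\lambda:=\Delta_{j+1}/\Delta_j\in(0,1]$. Replace $a^j$ by $(1-\lambda)a^j+\lambda^{1/q}u$, and replace $(a^i,\zeta_i)$ by $(0,\tau_i)$ for all $i>j$.

The new $j$th vector has norm at most $1$, because $a^j$ and $u$ have disjoint supports. It satisfies (C2), because $m\in I_R$ implies
$$|t_m-\zeta_j|\le(1+\sqrt d)r_j+2r_j=Lr_j.$$
We obtain a chain without a spike, so its value is smaller than that of the original chain. The removed terms sum to at most $2\Delta_{j+1}$. Hence
$$c_j\lambda^{1/q}\langle w(t),u\rangle\le c_j\lambda\delta_j+2\Delta_{j+1}\le3\Delta_{j+1}.$$
Taking the supremum over $u$ proves (3.5).

*Step 3: counting subcubes.* Below, $\delta$ and $\delta'$ range over $\{1,\frac12,\frac14,\dots\}$. Choose $j_0$ such that $(L+2)r_{j+1}\le r_j$ for $j\ge j_0$. Fix $j\ge j_0$, a $j$-cube $R$, and $\delta'\ge\delta\ge4r_j^\beta$. Consider the $(j+1)$-cubes in $R$ that contain some $t\in Z$ with
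$$j<j(t),\qquad\Delta_j(t)\in(\delta'/2,\delta'],\qquad\Delta_{j+1}(t)\in(\delta/2,\delta].$$
We claim that their number is at most
$$C(j+1)^{2p+2}(\delta'/\delta)^{p-1}. \tag{3.6}$$

Select one such $t$ in each of these cubes, and let $P$ be the polynomial given by (ii) on $R$. The vectors $P(t)1_{I_R}$ have norm at most $2$ and lie in a subspace of dimension at most $C$. The sets $I_j(t)$ are contained in $I_R$, and each integer belongs to at most $C$ of them.

Since $\|P(t)-w(t)\|\le\delta/4$, estimates (3.4) and (3.5) give
$$\|P(t)1_{I_j(t)}\|\ge\delta/4,\qquad\|P(t)1_{I_R\cap[n_j(t),\infty)}\|\le b:=4c_j^{-1}(\delta')^{1/q}\delta^{1/p}.$$
As $b\ge r_j^\beta$, we have $\log(2+1/b)\le C(j+1)^2$. Lemma 2.3 now yields (3.6).

*Step 4: iteration.* Let $\nu_j(\delta)$ be the number of $j$-cubes containing some $t\in Z$ with $j\le j(t)$ and $\Delta_j(t)\in(\delta/2,\delta]$. Put
$$M_j:=\sup_\delta\delta^{D_0/2}\nu_j(\delta)\le r_j^{-d}.$$
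Let $j\ge j_0$. If $\delta<4r_j^\beta$, then $D_0/2\ge d/\beta$ gives
$$\delta^{D_0/2}\nu_{j+1}(\delta)\le C(r_j/r_{j+1})^d\le C4^{dj}.$$
If $\delta\ge4r_j^\beta$, there are at most $C(j+1)^2$ choices of $\delta'\ge\delta$. From (3.6) and $D_0/2\ge p-1$ we get
$$\delta^{D_0/2}\nu_{j+1}(\delta)\le C(j+1)^{2p+2}M_j\sum_{\delta'\ge\delta}(\delta/\delta')^{D_0/2-(p-1)}\le C(j+1)^{2p+4}M_j.$$
Thus $M_{j+1}\le C\max\{4^{dj},(j+1)^{2p+4}M_j\}$. By induction,
$$M_j\le(j+2)^{C(j+1)}\qquad\text{for all }j.$$

*Step 5: the cover.* Cover each $t\in Z$ by a $j(t)$-cube. By (3.3), the number of $j$-cubes used is at most
$$\sum_{\delta>r_{j+1}^2}\nu_j(\delta)\le CM_jr_{j+1}^{-D_0}.$$
Only levels with $r_{j+1}^2<\theta_0$ occur. The sum of the $\alpha$th powers of the sides is therefore at most
$$C\sum_{j:\ r_{j+1}^2<\theta_0}(j+2)^{C(j+1)}\,2^{D_0(j+1)^2-\alpha j^2}.$$
Since $\alpha>D_0$, this is a tail of a convergent series that does not depend on $w$ or $\xi$. It is less than $\varepsilon$ for small $\theta_0$. ∎

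We obtain Gâteaux differentiability by the familiar method of averaging against a product measure (cf. [2, Chapter 6]). Let $\xi\in\mathcal H$ and $\chi\in\ell_p$ be random vectors, all of whose scalar coordinates are independent, such that

- $\xi_j$ is uniform on $[-r_j/d,r_j/d]^d$ for finite $j$, and $\xi_\infty=0$;
- $\chi_m$ is uniform on $[-2^{-m},2^{-m}]$.

Then $|\xi_j|\le r_j$ and $\|\chi\|\le1$. For $\theta>0$, define a nonnegative continuous convex function on $\mathbb R^d\times\ell_p$ by
$$g_\theta(t,w):=\mathbb E\,F\big(t+\xi,\theta(w+\chi)\big),$$
and put
$$\pi_\theta(t,w):=\mathbb P\big[F=F_0\text{ at }(t+\xi,\theta(w+\chi))\big].$$

**Proposition 3.3.** *The function $g_\theta$ is Gâteaux differentiable everywhere. Moreover, suppose that $n_i\to\infty$, $t_{n_i}\to t$, the sequence $\{(h_i,z^i)\}$ is bounded in $\mathbb R^d\times\ell_p$, and $z^i_{n_i}\to\lambda>0$. Then, for every $w\in\ell_p$,*
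$$\liminf_i\big[g_\theta(t+h_i,w+z^i)+g_\theta(t-h_i,w-z^i)-2g_\theta(t,w)\big]\ge\theta\lambda\,\pi_\theta(t,w). \tag{3.7}$$

*Proof.* Fix $(t,w)$ and write $(\tau,u):=(t+\xi,\theta(w+\chi))$. A convex function of one variable is differentiable off a countable set. By Fubini's theorem, almost surely $F$ has partial derivatives at $(\tau,u)$ in every $u_m$ and in every coordinate of every $\tau_j$ with $j<\infty$.

We show that the partial derivatives in $\tau_\infty$ then exist too. The slope of a chain in $u_m$ is $1$ if the chain has a spike at $m$, and has modulus at most $1/2$ otherwise. Its gradient in $\tau_\infty$ is $2\zeta_\infty$. Consider any sequence of chains whose values at $(\tau,u)$ tend to $F(\tau,u)$.

If $\partial F/\partial u_m=1$ for some $m$, then by Lemma 2.1 these chains eventually have a spike at $m$, so $\zeta_\infty=t_m$. Otherwise each $m$ occurs as a spike only finitely often, so $\langle u,a^\infty\rangle\to0$. Replacing $(a^\infty,\zeta_\infty)$ by $(0,\tau_\infty)$ adds $|\tau_\infty-\zeta_\infty|^2-\langle u,a^\infty\rangle$ to the value, which forces $\zeta_\infty\to\tau_\infty$.

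In both cases $\zeta_\infty$ has a limit that does not depend on the sequence, and Lemma 2.1 applies. The coordinate directions span a dense subspace, so $F$ is almost surely Gâteaux differentiable at $(\tau,u)$. Dominated convergence gives the first assertion.

For (3.7), suppose $F(\tau,u)=F_0(\tau,u)$ and let $\varepsilon>0$. Take a chain without a spike whose value is at least $F(\tau,u)-\varepsilon$. We may assume that $\zeta_\infty=\tau_\infty=t$. For large $i$ a spike at $n_i$ can be appended. Evaluate the extended chain at $(\tau+h_i,u+\theta z^i)$ and the original chain at $(\tau-h_i,u-\theta z^i)$. This gives
$$\begin{aligned}&F(\tau+h_i,u+\theta z^i)+F(\tau-h_i,u-\theta z^i)-2F(\tau,u)\\&\qquad\ge u_{n_i}+\theta z^i_{n_i}+|h_i|^2-|t+h_i-t_{n_i}|^2-2\varepsilon.\end{aligned}$$
The right side tends to $\theta\lambda-2\varepsilon$, and $\varepsilon$ is arbitrary. Second differences of $F$ are always nonnegative, so Fatou's lemma proves (3.7). ∎

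## 4. Main results

We begin with the example.

**Theorem 4.1.** *Let $X$ be separable and reflexive with property $(U_q)$. There is a bounded symmetric closed convex set $A\subset X$ with nonempty interior such that the following hold.*

(i) *Every nonzero $y\in X^*$ has a unique maximizer on $A$. For every continuous convex $f$ with $\inf_Af>\inf_Xf$, the problem $\mathcal P_A(f)$ has a unique solution, and all minimizing sequences converge weakly to it.*

(ii) *For all $d\in\mathbb N$, all $\beta\in[1,\infty]$ and every regular $C^\beta$ family $\gamma$,*
$$\dim_HW(A,\gamma)\le D(q,d,\beta).$$

*Proof.* Let $\{v_m\}$ be as in $(U_q)$, and define the bounded operator $T:X^*\to\ell_p$ by $Ty:=(\langle y,v_m\rangle)_m$. Fix a countable dense subset $X_0$ of $X\setminus\{0\}$.

Consider all choices of $d\in\mathbb N$, $x_0,\dots,x_d\in X_0$ and $\theta\in\{1,\frac12,\frac13,\dots\}$. For each choice, put $Sy:=(\langle y,x_i\rangle)_{i=1}^d$ and
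$$P(y):=\langle y,x_0\rangle\,g_\theta\Big(\frac{Sy}{\langle y,x_0\rangle},\frac{Ty}{\langle y,x_0\rangle}\Big)\qquad\text{for }\langle y,x_0\rangle>0.$$
This perspective function is convex, and by Proposition 3.3 it satisfies the assumptions of Lemma 2.2. Enumerate the resulting sublinear functions as $s_1,s_2,\dots$.

Take an equivalent norm $\|\cdot\|_0$ on $X^*$ that is Gâteaux differentiable off $0$. Choose $\epsilon_k>0$ with $\sum_k\epsilon_k\operatorname{Lip}(s_k)<\infty$, and set
$$\sigma(y):=\|y\|_0+\sum_k\epsilon_k\big(s_k(y)+s_k(-y)\big).$$
This is an equivalent norm, Gâteaux differentiable off $0$. Let $A\subset X$ be the polar of its unit ball, so that $\sigma_A=\sigma$.

The first assertion of (i) is Šmulyan's criterion. By weak compactness, every maximizing sequence of a nonzero linear objective converges weakly to its maximizer. For $f$ as in (i), [14, Proposition 4.3] provides a nonzero $u\in X^*$ such that every minimizing sequence of $\mathcal P_A(f)$ is minimizing for $\mathcal P_A(u)$. All these sequences therefore have the same weak limit. Weak lower semicontinuity of $f$ completes the proof of (i).

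For (ii), we first claim that for each of the above choices,
$$y\in W(A),\quad\langle y,x_0\rangle=1\quad\Longrightarrow\quad\pi_\theta(Sy,Ty)=0. \tag{4.1}$$
Indeed, $\sigma$ is Fréchet differentiable at $y$, and hence so is $P$. Choose $n_i\to\infty$ with $t_{n_i}\to Sy$, and unit functionals $y_i'$ with $\langle y_i',v_{n_i}\rangle=1$. The functionals $y_i:=y_i'-\langle y_i',x_0\rangle y$ are bounded, vanish at $x_0$, and satisfy $\langle y_i,v_{n_i}\rangle\to1$. By (3.7), for every $\lambda>0$,
$$\liminf_i\,[P(y+\lambda y_i)+P(y-\lambda y_i)-2P(y)]\ge\theta\lambda\,\pi_\theta(Sy,Ty).$$
The left side is $o(\lambda)$ as $\lambda\downarrow0$, which proves (4.1).

Assertion (ii) is trivial for $\beta\le2$, and the case $\beta=\infty$ follows from the finite cases. So let $2<\beta<\infty$, let $\gamma$ be regular, and fix $\bar t\in(0,1)^d$. Since $p-1=1/(q-1)$, it suffices to show that $W(A,\gamma)$ has dimension at most $D_0$ near $\bar t$.

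By regularity there are $x_0,\dots,x_d\in X$ such that, for $1\le i,k\le d$,
$$\langle\gamma(\bar t),x_0\rangle=1,\quad\langle\partial_k\gamma(\bar t),x_0\rangle=0,\quad\langle\gamma(\bar t),x_i\rangle=\tfrac12,\quad\langle\partial_k\gamma(\bar t),x_i\rangle=\delta_{ki}.$$
Replace them by sufficiently close elements of $X_0$, and put $\tilde\gamma:=\gamma/\langle\gamma,x_0\rangle$ near $\bar t$. Then $\Phi:=S\tilde\gamma$ is a $C^\beta$ diffeomorphism from a neighborhood of $\bar t$ onto an open subset of $(0,1)^d$. Using a cutoff, choose a $C^\beta$ map $w:[0,1]^d\to\ell_p$ that equals $T\tilde\gamma\circ\Phi^{-1}$ on an open neighborhood $V$ of $\Phi(\bar t)$.

The set $W(A)$ is invariant under positive scaling. It therefore remains to bound the dimension of the Borel set
$$B:=\{t\in V:\ \tilde\gamma(\Phi^{-1}(t))\in W(A)\}.$$
Suppose that $\dim_HB>\alpha>D_0$. Let $\mu$ be a probability measure on $B$ giving mass at most $C_0r^\alpha$ to cubes of side $r$.

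Apply Proposition 3.2 with $\varepsilon=1/(2C_0)$. By Taylor's theorem, for small $\theta$ the map $t\mapsto\theta(w(t)+\chi)$ satisfies its hypotheses for every value of $\chi$. Hence, for every $(\xi,\chi)$,
$$\mu\big\{t:\ F>F_0\text{ at }(t+\xi,\theta(w(t)+\chi))\big\}\le\tfrac12.$$
By (4.1), however, each $t\in B$ belongs to this set almost surely. This contradicts Fubini's theorem. ∎

For the lower bound we use measures whose supports split into well-separated clusters, each made of few small pieces.

**Definition 4.2.** A Borel probability measure $\mu$ on a compact set $K\subset[0,1]^d$ is *$(q,\beta)$-thin* if
$$r^2m^{q-1}/\rho^\beta$$
can be made arbitrarily small subject to the following conditions. The numbers $r,\rho$ lie in $(0,1]$. The set $K$ is partitioned into finitely many Borel sets $K_k$ at mutual distances at least $\rho$. Each $K_k$ is a union of at most $m$ Borel sets of $\ell_1$-diameter at most $r$. For $\beta=\infty$ we require $\rho=1$ and read $\rho^\beta=1$.

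The next proof uses a penalization in the spirit of Borwein and Preiss [3]. Approximate maximizers are enough for it.

**Proposition 4.3.** *Let $X$ be separable and reflexive with property $(L_q)$, let $A\subset X$ be nonempty, bounded, closed and convex, and let $\mu$ be $(q,\beta)$-thin. For a residual set of $\gamma\in\Gamma^\beta_d$, one has $\gamma(t)\in W(A)$ for $\mu$-almost every $t$.*

*Proof.* Use a norm satisfying (1.1), scale $A$ into its unit ball, and write $\sigma=\sigma_A$.

*Step 1: reduction.* The function $G(\gamma):=\int\sigma(\gamma(t))\,d\mu$ is continuous and convex. For fixed $y\in X^*$, the condition
$$\inf_{s>0}s^{-1}\big[G(\gamma+sy)+G(\gamma-sy)-2G(\gamma)\big]=0$$
defines a $G_\delta$ set. This set is dense, because it omits only countably many points of each line in direction $y$. For $\gamma$ in it, dominated convergence shows that $\sigma$ has a two-sided derivative at $\gamma(t)$ in direction $y$ for almost every $t$.

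Let $y$ run through a countable dense set. We find that, for a residual set of $\gamma$, the set $\mathcal S(A,\gamma(t))$ is a singleton almost everywhere. By Lemma 2.4(iii), it suffices to show that
$$U:=\{\gamma:\ \mu\{t:\gamma(t)\in N_\varepsilon\}<\eta\}$$
is open and dense for all $\varepsilon,\eta>0$. Openness follows from Lemma 2.4(i) and Fatou's lemma.

*Step 2: a nearby family.* Fix $\gamma_0\in C_c^\infty(\mathbb R^d,X^*)$ and a neighborhood of it in $\Gamma_d^\beta$. Take $\kappa\in(0,1)$ and a partition as in Definition 4.2, ignoring clusters of measure zero. Put $\theta:=\kappa\rho^\beta$ and $\mu_k:=\mu(K_k)$. For $h\in\mathbb R^d$ and a simple Borel map $x:K\to A$, define
$$b_k(x):=\frac1{\mu_k}\int_{K_k}x\,d\mu,$$
$$\mathcal J(h,x):=\int\langle\gamma_0(t+h),x(t)\rangle\,d\mu-\frac{|h|^2}\kappa+\theta\sum_k\mu_k\|b_k(x)\|^q.$$
Choose $(\bar h,\bar x)$ with $\mathcal J(\bar h,\bar x)\ge\sup\mathcal J-r^2$. Comparison with $(0,\bar x)$ gives $|\bar h|^2\le\kappa(2\|\gamma_0\|_\infty+1)$. Let $y_k$ be a subgradient of $\|\cdot\|^q$ at $b_k(\bar x)$, so that $\|y_k\|\le q$, and put
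$$\gamma_k(t):=\gamma_0(t+\bar h)+\theta y_k.$$

Mollify, at scale $\rho/3$, the map that equals $y_k$ on the open $\rho/2$-neighborhood of $K_k$ and vanishes elsewhere. The result $u$ equals $y_k$ on $K_k$, and its derivatives of order $i$ are $O(\rho^{-i})$. For finite $\beta$, interpolation gives $\|u\|_{C^\beta}=O(\rho^{-\beta})$.

The family $\gamma:=\gamma_0(\cdot+\bar h)+\theta u$ equals $\gamma_k$ on $K_k$. It tends to $\gamma_0$ in $\Gamma_d^\beta$ as $\kappa\to0$, uniformly over partitions. Fix $\kappa$ so that $\gamma$ lies in the given neighborhood for every partition.

We shall show that $\gamma\notin U$ forces a positive lower bound on $r^2m^{q-1}/\rho^\beta$ that is independent of the partition. Thinness then gives density.

*Step 3: quadratic control in the parameter.* Put
$$\Psi(x):=\sum_k\mu_k\big(\|b_k(x)\|^q-\|b_k(\bar x)\|^q-\langle y_k,b_k(x)-b_k(\bar x)\rangle\big)\ge0.$$
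The inequality $\mathcal J(\bar h+h,x)\le\mathcal J(\bar h,\bar x)+r^2$ implies
$$\sum_k\int_{K_k}\langle\gamma_k(t+h),x(t)\rangle\,d\mu+\theta\Psi(x)\le G(\gamma)+\frac{2\langle\bar h,h\rangle+|h|^2}\kappa+r^2. \tag{4.2}$$
Let $\Lambda:=\sup\|D^2\gamma_0\|$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$. For $t\in K_k$ set
$$\omega(t):=3d\Lambda r^2+\sum_{i=1}^d\big[\sigma(\gamma_k(t+r\mathbf e_i))+\sigma(\gamma_k(t-r\mathbf e_i))-2\sigma(\gamma_k(t))\big].$$
In (4.2), drop $\Psi$, take the supremum over $x$, and sum over $h=\pm r\mathbf e_i$. This gives $\int\omega\,d\mu\le C_1r^2$, where $C_1:=d(3\Lambda+2/\kappa+2)$.

For $t\in K_k$ and $a\in\mathcal S(A,\gamma(t))$, consider
$$\varphi(h):=\sup_{a'\in A}\langle\gamma_k(t+h),a'-a\rangle+\Lambda|h|^2.$$
This function is nonnegative, and it is convex because $\|a'-a\|\le2$. Moreover, $\sum_{i,\pm}\varphi(\pm r\mathbf e_i)\le\omega(t)$. Hence $\omega\ge0$ and
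$$\sigma(\gamma(t'))-\langle\gamma(t'),a\rangle\le\omega(t)\qquad\text{for }t'\in K_k,\ |t'-t|_1\le r. \tag{4.3}$$

*Step 4: use of ill-posedness.* Suppose $\gamma\notin U$. By Markov's inequality, the set
$$B:=\{t\in K:\ \gamma(t)\in N_\varepsilon,\ \omega(t)\le2C_1r^2/\eta\}$$
has measure at least $\eta/2$. Partition each $B\cap K_k$ into at most $m$ nonempty Borel sets $B_{ki}$ of $\ell_1$-diameter at most $r$, and select $t_{ki}\in B_{ki}$. Apply Lemma 2.4(ii) at $\gamma(t_{ki})$ to obtain $a^{ki}$ and $\{a_n^{ki}\}$.

Choose a simple map $x$ that equals $a^{ki}$ on $B_{ki}$ and satisfies $x(t)\in\mathcal S(A,\gamma(t),r^2)$ off $B$. By (4.3), its loss
$$\mathcal L(x):=G(\gamma)-\int\langle\gamma,x\rangle\,d\mu$$
is at most $(2C_1/\eta+1)r^2$.

Replacing the value $a^{ki}$ on $B_{ki}$ by $a^{ki}_n$ changes the loss by $o(1)$ as $n\to\infty$. It adds the weakly null vectors $(\mu(B_{ki})/\mu_k)(a_n^{ki}-a^{ki})$ to $b_k$. By (1.1), the lower limit of the resulting increase of $\Psi$ is at least
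$$c\,\mu_k\Big(\frac{\varepsilon\,\mu(B_{ki})}{4\mu_k}\Big)^q.$$
Make these finitely many replacements one after another, each with a sufficiently large $n$. We obtain $x'$ with $\mathcal L(x')\le(2C_1/\eta+2)r^2$ and
$$\Psi(x')\ge\frac c2\Big(\frac\varepsilon4\Big)^q\sum_k\mu_k\sum_i\Big(\frac{\mu(B_{ki})}{\mu_k}\Big)^q\ge\frac c2\Big(\frac{\varepsilon\eta}8\Big)^qm^{1-q}.$$
The last step uses Hölder's inequality in $i$ and Jensen's inequality in $k$.

Finally, (4.2) with $h=0$ gives $\theta\Psi(x')\le\mathcal L(x')+r^2$. Therefore
$$\frac{r^2m^{q-1}}{\rho^\beta}\ge\frac{\kappa c\,(\varepsilon\eta/8)^q}{2(2C_1/\eta+3)},$$
as required. ∎

**Theorem 4.4.** *Let $X$ be separable and reflexive with property $(L_q)$, and let $A\subset X$ be nonempty, bounded, closed and convex. Let $d\in\mathbb N$ and $1\le\beta\le\infty$. For a residual set of $\gamma\in\Gamma_d^\beta$,*
$$\dim_HW(A,\gamma)\ge D(q,d,\beta).$$
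*If $d<2/(q-1)$ or $\beta<2$, then $W(A,\gamma)$ has full Lebesgue measure for a residual set of $\gamma$.*

*Proof.* For an infinite set $I\subset\mathbb N$, let $\mu_I$ be the law of $\sum_{n\in I}2^{-n}\omega_n$, where the $\omega_n$ are independent and uniform on $\{0,1\}^d$. It gives no mass to the boundary of $[0,1]^d$. Cubes of side $2^{-n}$ have mass $O(2^{-d|I\cap[1,n]|})$. Hence, if $I$ has lower density $a$, every set of positive $\mu_I$-measure has dimension at least $da$.

First let $I$ have density $a\in(0,1]$ with $da<2/(q-1)$. Take a single cluster, with
$$\rho=1,\qquad r=d2^{-n},\qquad m=2^{d|I\cap[1,n]|}.$$
Then $r^2m^{q-1}\to0$, so $\mu_I$ is thin.

Next let $\beta<\infty$ and $0<a<\min\{1,2/\beta\}$. Choose integers $n_i$ with $n_{i+1}/n_i\to\infty$, and put $I:=\mathbb N\setminus\bigcup_i(n_i,n_i/a]$. This set has lower density $a$. Form clusters according to the first $n_i$ digits. For large $i$ we may take
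$$m=1,\qquad\rho=2^{-n_i-1},\qquad r=2d\,2^{-n_i/a}.$$
Since $2/a>\beta$, the measure $\mu_I$ is thin.

In each case, apply Proposition 4.3 to countably many values of $a$ approaching their supremum. This proves the dimension bound.

If $d<2/(q-1)$, the first case includes $I=\mathbb N$, which gives Lebesgue measure.

If $\beta<2$, fix $b\in(1,2/\beta)$. Let $K^{(n)}$ consist of the points of $[0,1]^d$ whose coordinates are at distance at least $2^{-bi}$ from $2^{-i}\mathbb Z$ for every $i\ge n$. Its Lebesgue measure tends to $1$ as $n\to\infty$. For large $n$, normalized Lebesgue measure on $K^{(n)}$ is thin: cluster by dyadic cubes of side $2^{-i}$, with $m=1$, $\rho=2^{-bi}$ and $r=d2^{-i}$. Proposition 4.3, applied to each of these measures, completes the proof. ∎

In infinite dimensions the regular families form a nonempty open subset of $\Gamma_d^\beta$, so they meet every residual set. The two theorems therefore give the following.

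**Corollary 4.5.** *Let $X$ be separable and reflexive with both $(U_q)$ and $(L_q)$. For all $d\in\mathbb N$ and $1\le\beta\le\infty$,*
$$\min_A\ \max_\gamma\ \dim_HW(A,\gamma)=D(q,d,\beta),$$
*where $A$ ranges over nonempty bounded closed convex sets and $\gamma$ over regular $C^\beta$ families, the maximum being understood as a supremum. One strictly convex body attains the minimum for all $d$ and $\beta$. For $X=\ell_2$ the value is $\min\{d,\max\{2,2d/\beta\}\}$.*

**Corollary 4.6.** *For the body $A$ of Theorem 4.1, the set $W(A)$ is null for every nondegenerate Gaussian measure on $X^*$. Equivalently, by* [5], *it is Aronszajn null.*

*Proof.* Choose a subspace $E$ of the Cameron–Martin space of finite dimension $d>2/(q-1)$. The conditional measures on the translates of $E$ are absolutely continuous, and $E$ itself is null. Every other translate is covered by countably many regular affine families. By Theorem 4.1(ii), it meets $W(A)$ in a Lebesgue null set. ∎

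*Remark.* Under both $(U_q)$ and $(L_q)$, Theorems 4.1 and 4.4 decide whether $W(A,\gamma)$ can be Lebesgue null for all regular $C^\beta$ families, except in two borderline cases. These are $\beta=2$ with $d\ge2/(q-1)$, and $d=2/(q-1)$ with $\beta\ge2$. There the optimal dimension is $d$, and we make no claim about the measure.

## 5. Objectives with a Gâteaux differentiable conjugate function

By [14, Corollary 5.8], if $f$ is continuous and convex and $f^*$ is Fréchet differentiable on its domain, then $\mathcal P_K(f)$ is well-posed solvable for every nonempty closed convex $K$ on which $f$ is bounded below. With Gâteaux differentiability instead, the conclusion can fail for nearly all half-spaces.

**Corollary 5.1.** *Let $X$ be separable and reflexive with property $(U_q)$. There is a continuous convex function $f\ge0$ on $X$ with the following properties.*

(i) *The conjugate $f^*$ is finite and Gâteaux differentiable on $X^*$.*

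(ii) *The problem $\mathcal P_K(f)$ has a unique solution for every nonempty closed convex $K\subset X$.*

(iii) *Let $\gamma$ be a regular $d$-parameter $C^\beta$ family, and put $K_t:=\{x:\langle\gamma(t),x\rangle\ge1\}$. The set of $t\in(0,1)^d$ for which $\mathcal P_{K_t}(f)$ is well-posed solvable has Hausdorff dimension at most $D(q,d,\beta)$.*

*Proof.* Let $A$ be the body of Theorem 4.1, let $\|\cdot\|_A$ be its gauge, and put $f:=\frac12\|\cdot\|_A^2$. Then $f^*=\frac12\sigma_A^2$, which gives (i). Strict convexity, coercivity and reflexivity give (ii).

For (iii), let $y=\gamma(t)$. The infimum of $f$ on $K_t$ is $1/(2\sigma_A(y)^2)$. If $\{a_n\}$ is a maximizing sequence for $y$ on $A$, then the points $a_n/\langle y,a_n\rangle$, for large $n$, form a minimizing sequence of $\mathcal P_{K_t}(f)$. Their convergence implies that of $\{a_n\}$. Hence well-posed solvability of $\mathcal P_{K_t}(f)$ implies $t\in W(A,\gamma)$, and Theorem 4.1(ii) applies. ∎
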